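# On the Linear Model with Three or More Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

In the two-choice linear model in which nonreward has no effect, the probability of learning a response increases with its initial probability, its reward probability, and its learning rate. All three properties are shown to fail for three responses with suitably unequal learning rates. The first can fail as badly as possible: pretraining on a response can lower the probability of learning it from nearly 1 to nearly 0. With a common learning rate, monotonicity in initial probability and in reward probability is proved for the two best responses. Monotonicity in initial probability can fail for the worst of four responses if the common rate is near 1, and at any common rate if there are enough responses.

## 1. INTRODUCTION

Consider a noncorrection experiment with responses $A_1,\dots,A_r$, in which $A_i$ is rewarded with probability $\pi_i>0$ whenever it is made. A subject's state is its vector $p=(p_1,\dots,p_r)$ of response probabilities. In the identity operator linear model (Bush and Mosteller, 1955), an unrewarded trial leaves $p$ alone, and a reward of $A_i$ replaces $p$ by

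$$g_i(p)=(1-\theta_i)p+\theta_ie_i. \tag{1}$$

Here $e_i$ is the $i$th unit vector and $0<\theta_i<1$. The state converges to one of the $e_i$, and we then say that $A_i$ is *learned*. We write $\gamma_i(p)$ for the probability of this event and call $s_i=\theta_i\pi_i$ the *favorability* of $A_i$.

For $r=2$, Norman (1968, Theorems 1 and 6, and Lemma 3) determined the sign of every derivative of $\gamma_1$ with respect to $p_1$. The first derivative is always positive. His comparison principle (Lemma 5) then shows that raising $\pi_1$ or $\theta_1$ can only raise $\gamma_1$. Thus the two-choice model obeys a long-run law of effect: a response is more likely to be learned if it is pretrained, rewarded more often, or given a larger reward. Lamberton, Pagès, and Tarrès (2004, Sec. 2) treat such comparisons by coupling, for two responses with a common learning rate.

Some of the two-choice theory is known to extend to any number of responses. The probability of the most favorable response is a submartingale (compare Börgers, Morales, and Sarin, 2004), and Norman's exponential bounds have counterparts for learning automata with many actions (Lakshmivarahan and Thathachar, 1976; Narendra and Thathachar, 1989). Those results do not decide whether $\gamma_1$ is monotone. Reversals of the kind found below are familiar when three competitors dominate one another cyclically (Frean and Abraham, 2001). We know of no earlier example for (1), where the schedule is fixed and the responses are linearly ordered by favorability.

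To raise the initial probability of $A_1$ without favoring one competitor over another, we move along the segment

$$p[x]=xe_1+(1-x)p,\qquad 0\le x\le1. \tag{2}$$

This is what pretraining does, since $n$ forced rewarded trials on $A_1$ lead from $p$ to $p[1-(1-\theta_1)^n]$.

Section 2 collects some supermartingale estimates. In Sec. 3 we construct three-response models, and points $p$, for which $\gamma_1(p)$ is nearly 1 while $\gamma_1(p[x])$ is nearly 0 on almost the whole segment. In Sec. 4 we construct three-response models in which multiplying $\pi_1$ or $\theta_1$ by $k$ divides $\gamma_1$ by nearly $k$. Both constructions use very unequal learning rates. Section 5 treats a common rate $\theta$. There the two best responses behave as in the two-choice model, but for every $\theta$ and large enough $r$ the absorption probability of the worst response can oscillate along (2).

## 2. FUNDAMENTALS

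Let $I_1,I_2,\dots$ be the indices of the successively rewarded responses. In state $p$, the next index is $i$ with probability $\pi_ip_i/\sum_j\pi_jp_j$. As in Norman's Lemma 4, only the ratios of the $\pi_i$ matter. We may therefore use arbitrary positive numbers $\pi_i$ in a construction and rescale them afterwards. A state is *interior* if all its coordinates are positive.

LEMMA 1. *With probability 1 the sequence $I_n$ is eventually constant. Hence exactly one response is learned.*

*Proof.* Just after a reward of $A_i$, the probability that all later rewards go to $A_i$ is at least

$$\prod_{n\ge1}\Big(1+\frac{(1-\theta_i)^n\max_j\pi_j}{\theta_i\pi_i}\Big)^{-1}>0.$$

So the number of runs has a geometrically bounded tail. Q.E.D.

The same sequence of rewards is produced by the continuous time process $p(t)$ that jumps from $p$ to $g_i(p)$ at rate $\pi_ip_i$. Let $N_i(t)$ count the rewards of $A_i$. For a function $\psi$ of the time, the state, and these counts, let $\Omega\psi$ be its expected rate of change. For a function of the state alone,

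$$\Omega\psi(p)=\sum_i\pi_ip_i[\psi(g_i(p))-\psi(p)].$$

The jump rates are bounded. Hence, if $\psi\ge0$ and $\Omega\psi\le0$ before a stopping time $\sigma$, then $\psi$ stopped at $\sigma$ is a supermartingale, and

$$P(\psi\ge c\text{ at some finite }t\le\sigma)\le\psi(0)/c, \tag{3}$$

where $\psi(0)$ is the initial value. This is a local form of Norman's method of superregular functions.

In the rest of this section $r=3$ and the initial state is interior. Put

$$\ell=\pi_2\ln\frac1{1-\theta_2},$$

so that $\ell>s_2$, and assume

$$\ell<s_1<s_3. \tag{4}$$

When $A_2$ predominates, its rewards reduce the logarithms of the other two probabilities at mean rate $\ell$. A rare response with very small steps must therefore have favorability above $\ell$, and not merely above $s_2$, to gain ground. This logarithmic threshold is known in population genetics (Der, Epstein, and Plotkin, 2012; Foucart, 2013; Griffiths, 2014).

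LEMMA 2. *The probability that $A_3$ is ever rewarded is at most $2\pi_3p_3/s_2$.*

*Proof.* Since $\pi_3>s_2$, we may suppose $p_3\le1/2$. Until $A_3$ is rewarded, $p_3(t)$ does not increase, and its expected rate of decrease is $p_3(s_1p_1+s_2p_2)\ge s_2p_3/2$. Let $\psi$ equal $2\pi_3p_3(t)/s_2$ before the first reward of $A_3$, and 1 from then on. Then $\Omega\psi\le0$, and (3) applies. Q.E.D.

The next lemma says that, if $\theta_1$ is small enough, only $A_3$ can prevent $A_1$ from being learned.

LEMMA 3. *Fix $p$, $s_1$, $\theta_2$, $\pi_2$, $\theta_3$, $\pi_3$, and an integer $n$. As $\theta_1\to0$ with $\pi_1=s_1/\theta_1$,*

$$P(N_3(\infty)\le n\text{ and }A_1\text{ is not learned})\to0.$$

*Proof.* Since $\ell<s_1$, we can choose $\kappa>0$ small and then $K_0$ large so that

$$\pi_2[(1-\theta_2)^{-\kappa}-1]\le\kappa s_1\Big(1-\frac{\kappa+1}{2K_0}\Big).$$

Let $\psi=p_1^{-\kappa}(1-\theta_3)^{\kappa N_3}$. Rewards of $A_3$ do not change $\psi$. A reward of $A_1$ multiplies $p_1$ by $1+v$, where $v=\theta_1(1-p_1)/p_1$, and

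$$(1+v)^{-\kappa}-1\le-\kappa v+\kappa(\kappa+1)v^2/2.$$

If $p_1\ge K_0\theta_1$, then $v\le1/K_0$, so

$$\frac{\Omega\psi}{\psi}\le-\kappa s_1(1-p_1)\Big(1-\frac{\kappa+1}{2K_0}\Big)+\pi_2p_2[(1-\theta_2)^{-\kappa}-1]\le0.$$

If $A_1$ is not learned, $p_1(t)$ eventually falls below $K_0\theta_1$. By (3), the probability in the lemma is at most $[K_0\theta_1/(p_1(1-\theta_3)^n)]^\kappa$. Q.E.D.

LEMMA 4. *Let $K\ge1$, $\rho=1+1/K$, and $u=p_1+p_3$. The following hold at every state with $p_3\ge K\theta_3$.*

a. *If $s_3\ge\rho s_1/(1-\theta_1)$, then $\Omega(u/p_3)\le0$. This is also true when $\pi_2=0$.*

b. *If $\theta_1\le\theta_3$ and $s_1\ge\rho\ell$, then $\Omega(-\ln u)\le0$.*

*Proof.* Rewards of $A_2$ do not change $u/p_3=1+p_1/p_3$. The other two rewards give

$$\Omega\frac u{p_3}=\frac{p_1}{p_3}\Big[\frac{s_1}{1-\theta_1}-\frac{s_3p_3}{(1-\theta_3)p_3+\theta_3}\Big]\le\frac{p_1}{p_3}\Big[\frac{s_1}{1-\theta_1}-\frac{s_3}\rho\Big].$$

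This proves (a). For $i=1$ or 3, a reward of $A_i$ multiplies $u$ by $1+v$, where $v=\theta_ip_2/u\le1/K$. Since $\ln(1+v)\ge v/\rho$,

$$\Omega\ln u\ge\frac{p_2(s_1p_1+s_3p_3)}{\rho u}-\ell p_2\ge p_2\Big(\frac{s_1}\rho-\ell\Big)\ge0.$$

Q.E.D.

## 3. PRETRAINING

In our first example the subject starts with a strong preference for the worst response, $A_2$. The favorabilities $s_1$ and $s_3$ barely exceed $\ell$, so $\ln p_1$ and $\ln p_3$ behave for a long time like a random walk with almost no drift. The walk is very likely to make a deep downward excursion, after which $A_3$ is never rewarded again. The response $A_1$, whose rewards are much smaller and much more frequent, survives the excursion and is learned. Pretraining on $A_1$ cuts the walk short, and so preserves the one competitor that can defeat $A_1$.

THEOREM 1. *Let $r=3$, and let $0<\varepsilon<1/2$ and $0<\theta_2<1$ be given. There are learning rates $\theta_1<\theta_3<\theta_2$, reward probabilities with $s_2<s_1<s_3$, and an interior state $p$ with $p_1<\varepsilon$, such that*

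$$\gamma_1(p)>1-\varepsilon, \tag{5}$$

*while*

$$\gamma_1(p[x])<\varepsilon\quad\text{for all }\varepsilon\le x\le1-\varepsilon. \tag{6}$$

*Moreover, some number of forced rewards of $A_1$ leads from $p$ to one of the states in* (6).

*Proof.* Put $\pi_2=1$ and $H=3\varepsilon^{-2-3/\varepsilon}$. We shall choose $K$ large, then $\delta$ small, and finally $\theta_1$ small. With $\rho=1+1/K$, let

$$s_1=\rho\ell,\qquad s_3=\rho^3\ell,\qquad p=(\delta,1-2\delta,\delta),\qquad\theta_3=\frac\delta{HK}.$$

We require $\theta_1<\min(\theta_3,\,1/(K+1),\,1-2\varepsilon)$. Then (4) and the hypotheses of Lemma 4 hold. The last assertion of the theorem also holds, because the increments of $1-(1-\theta_1)^n$ are less than $1-2\varepsilon$.

We first prove (6). Start at $p[x]$, so that $u(0)\ge\varepsilon$ and $p_3(0)\ge\varepsilon\delta$. Let $\sigma$ be the first time at which $p_3(t)<K\theta_3$. By Lemma 4 and (3), with probability at least $1-2\varepsilon/3$ we have both

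$$\frac{u(t)}{p_3(t)}<\frac3{\varepsilon p_3(0)}\qquad\text{and}\qquad-\ln u(t)<\frac3\varepsilon\ln\frac1\varepsilon$$

for all finite $t\le\sigma$. These inequalities imply

$$p_3(t)>\varepsilon^{2+3/\varepsilon}\delta/3=K\theta_3.$$

On this event, therefore, $\sigma=\infty$ and $A_3$ is learned. This gives (6).

To prove (5), start at $p$ and put $S(t)=s_3t-\ell N_2(t)$. Both $p_3e^{-S}$ and $ue^{-S}$ are supermartingales. Indeed, rewards of $A_2$ leave them unchanged, while the other rewards increase $p_3$ and $u$ at expected rates at most $s_3p_3$ and $s_3u$. In particular,

$$E[u(t)]\le2\delta e^{s_3t}. \tag{7}$$

Define

$$B=\ln\frac{12s_3HK}{\varepsilon\theta_2},$$

and let $\tau$ be the first time at which $S\le-B$. Optional stopping gives $E[p_3(\tau);\tau<\infty]\le\delta e^{-B}$. Since $\pi_3\delta=s_3HK$ and $s_2=\theta_2$, Lemma 2 yields

$$P(\tau<\infty\text{ and }A_3\text{ is rewarded after }\tau)\le2\pi_3\delta e^{-B}/s_2=\varepsilon/6. \tag{8}$$

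Next we show that $\tau$ is likely to be finite. Generate the rewards of $A_2$ from a unit Poisson process $N(t)$, by accepting a point at time $t$ with probability $p_2(t-)$. Let $S^*(t)=s_3t-\ell N(t)$, and let $\tau^*$ be the first time at which $S^*\le-B$. We use Lundberg's martingale from ruin theory. The equation $e^{\kappa\ell}-1=\kappa s_3$ has a positive root, and this root satisfies

$$\kappa\le2(s_3-\ell)/\ell^2=O(1/K).$$

The martingale $e^{-\kappa S^*}$ starts at 1, tends to 0, and is at most $e^{\kappa(B+\ell)}$ up to time $\tau^*$. Hence

$$P(\tau^*<\infty)\ge e^{-\kappa(B+\ell)}.$$

As $B=\ln K+O(1)$, the right side tends to 1 when $K\to\infty$. Fix $K$, and then $T$, so that $P(\tau^*\le T)>1-\varepsilon/6$. Neither choice involves $\delta$ or $\theta_1$.

By (7), the expected number of Poisson points rejected by time $T$ is at most $2\delta Te^{s_3T}$. Fix $\delta<\varepsilon$ so small that this is less than $\varepsilon/6$ and that $\theta_3<\theta_2$. If no point is rejected, then $S=S^*$ on $[0,T]$. Thus $P(\tau>T)<\varepsilon/3$.

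Since $E[N_3(T)]\le\pi_3T$, we can fix $n$, independently of $\theta_1$, with $P(N_3(T)>n)<\varepsilon/6$. Together with (8), these estimates give

$$P(N_3(\infty)>n)<2\varepsilon/3$$

for every permitted $\theta_1$. Lemma 3 now yields (5) when $\theta_1$ is small enough. Q.E.D.

Since $\theta_2$ is arbitrary, all three learning rates may be as small as we please. This does not conflict with the limit theorems for slow learning, in which the initial state is held fixed.

The initial bias can be exchanged for additional responses. Take $\delta=1/r$ and split $A_2$ into $r-2$ responses, each with parameters $\theta_2$ and $\pi_2$. Their total probability evolves exactly as $p_2$ did, and we obtain the following.

COROLLARY. *For $0<\varepsilon<1/2$ and all sufficiently large $r$, there is an $r$-response model in which* (5) *and* (6) *hold with $p=(1/r,\dots,1/r)$.*

## 4. FREQUENCY AND MAGNITUDE OF REWARD

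We now give $A_2$ a very rare reward, so large that a single occurrence eliminates $A_3$ without eliminating $A_1$. This event is almost the only way for $A_1$ to be learned. Strengthening $A_1$ leaves less time for it to occur.

THEOREM 2. *Let $r=3$. Fix an interior state $p$ and numbers $0<s_1<s_3$. For small $h>0$ put*

$$\pi_2=h,\qquad\theta_2=1-h^4,\qquad\theta_3=h^2,\qquad\pi_3=s_3/\theta_3,\qquad\pi_1=s_1/\theta_1.$$

*Then*

$$\lim_{h\to0}\ \limsup_{\theta_1\to0}\ \big|\gamma_1(p)/h-J\big|=0,$$

*where*

$$J=\int_0^\infty\frac{p_2\,dt}{p_1e^{s_1t}+p_2+p_3e^{s_3t}}. \tag{9}$$

*Proof.* For small $h$ we have $s_2\ge h/2$ and $\ell=4h\ln(1/h)<s_1$, so (4) holds. Let $\tilde p(t)$ be the process in which $A_2$ is never rewarded. We may take $p(t)=\tilde p(t)$ before the time $T_2$ of the first reward of $A_2$, where

$$P(T_2>T\mid\tilde p)=\exp\Big(-h\int_0^T\tilde p_2(t)\,dt\Big).$$

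The drift of $\tilde p$ is the vector field of the system

$$y_1'=y_1(s_1-\bar s),\qquad y_2'=-y_2\bar s,\qquad y_3'=y_3(s_3-\bar s),$$

where $\bar s=s_1y_1+s_3y_3$. The martingale part of $\tilde p$ has variance $O((\theta_1+\theta_3)t)$. By Doob's and Gronwall's inequalities (as in Kurtz, 1970), $\tilde p$ converges in probability to the solution starting at $p$, uniformly on bounded intervals, as $\theta_1,\theta_3\to0$. The coordinate $y_2(t)$ of this solution is the integrand of (9).

Also, $\tilde p_2$ is nonincreasing, and its expected rate of decrease is at least $s_1(1-p_2)\tilde p_2$. So $E[\tilde p_2(t)]\le e^{-s_1(1-p_2)t}$. It follows that, as $h,\theta_1\to0$,

$$\frac{P(T_2\le T)}h\to\int_0^Ty_2(t)\,dt\qquad\text{and}\qquad\frac{P(T_2<\infty)}h\to J. \tag{10}$$

For the upper bound, fix $K\ge1$ with $(1+1/K)s_1<s_3$. The sum $\tilde p_1+\tilde p_3$ is nondecreasing. For small $\theta_1$, Lemma 4a and (3) therefore show that $\tilde p_3$ falls below $K\theta_3$ with probability at most $K\theta_3/p_3$. Consequently

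$$\gamma_1(p)\le P(T_2<\infty)+Kh^2/p_3.$$

For the lower bound, note that $p_3(T_2)\le h^4$. By Lemma 2, the conditional probability of a later reward of $A_3$ is at most $4s_3h$. Hence

$$P(N_3(\infty)\le n)\ge(1-4s_3h)P(T_2\le T)-\pi_3T/n.$$

Apply Lemma 3 and let $n\to\infty$. This gives

$$\liminf_{\theta_1\to0}\gamma_1(p)\ge(1-4s_3h)\liminf_{\theta_1\to0}P(T_2\le T).$$

Divide both bounds by $h$, use (10), and let $T\to\infty$. Q.E.D.

COROLLARY. *For every interior three-response state $p$ and every $k>1$, there is a model in which $\gamma_1(p)$ is strictly lowered by multiplying $\pi_1$ by $k$, and also by multiplying $\theta_1$ by $k$. For suitable $p$, the ratio of the new value to the old can be made arbitrarily close to $1/k$.*

*Proof.* Take $s_3>ks_1$. Either change replaces $s_1$ by $ks_1$, and $J$ is strictly decreasing in $s_1$. Apply Theorem 2 to both values, and rescale the reward probabilities of all the models by one common factor. For the last assertion, observe that $J\to s_1^{-1}\ln(1/p_1)$ as $p_3\to0$ with $p_1$ fixed. Q.E.D.

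## 5. EQUAL LEARNING RATES

From now on $\theta_i=\theta$ for all $i$, and $a=1-\theta$. We begin with the part of the two-choice theory that survives. The proof represents selection by repeated sampling, in the spirit of Krone and Neuhauser (1997).

THEOREM 3. *Suppose that the learning rates are equal and that at most one response has reward probability greater than $\pi_1$. Then, for every $r$ and $p$, $\gamma_1(p[x])$ is nondecreasing in $x$, and raising $\pi_1$ does not lower $\gamma_1(p)$.*

*Proof.* Let $A_b$ be the better response, if there is one. Call a pair $(i,j)$ *admissible* if $i=j$, or $i=b$, or $j=1$. Write $p\preceq p'$ if $p$ and $p'$ are the marginals of a distribution $\mu$ on admissible pairs. Then $p\preceq p'$ implies $p_1\le p_1'$. Also $p[x]\preceq p[x']$ for $x\le x'$.

Consider two subjects in states $p\preceq p'$. The second has reward probabilities $\pi_1'\ge\pi_1$ and $\pi_j'=\pi_j$ for $j\ne1$. Repeatedly and independently, draw a pair $(i,j)$ from $\mu$ and a uniform variable $V$ on $[0,1]$. Let $I$ be the first $i$ drawn with $V\le\pi_i$, and $I'$ the first $j$ drawn with $V\le\pi_j'$. These have the distributions of the two subjects' next rewarded responses.

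We claim that $(I,I')$ is admissible. Look at the first draw accepted by either subject. If both accept it, the claim is clear. If only the first accepts, then $\pi_i>\pi_j'$, which for an admissible pair forces $i=b$. If only the second accepts, then $\pi_j'>\pi_i$, which forces $j=1$. In each of the last two cases the claim holds whatever the other subject accepts later.

The two new states are the marginals of the distribution that gives weight $a$ to $\mu$ and weight $\theta$ to $(I,I')$. So the relation $\preceq$ persists after every reward, and the second subject learns $A_1$ whenever the first does. Q.E.D.

To find exceptions further down the ranking, we add successively weaker responses. Let $0<\pi_1<\dots<\pi_r\le1$. By *model $k$* we mean the model in which $\pi_1,\dots,\pi_{k-1}$ are replaced by 0. Its expectations are denoted $E_p^k$. In model $k$, let $m_n$ be the value of $\sum_{i\ge k}\pi_ip_i$ after $n$ rewards, and put

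$$Z_n=a^{-n}(m_n-\pi_k).$$

Since $m_n=am_{n-1}+\theta\pi_{I_n}$, we have

$$Z_n=Z_{n-1}+\theta a^{-n}(\pi_{I_n}-\pi_k). \tag{11}$$

Thus $Z_n$ increases to a limit $Z$, which is finite exactly when $A_k$ is learned. We shall only use states with $Z_0>0$.

For $0<z<\infty$ define $\Phi_0(z)=1$ and

$$\Phi_j(z)=\sum_{n=-\infty}^\infty a^{jn}\exp(-za^n),\qquad j\ge1.$$

These functions are positive, continuous, and nonincreasing, and $\Phi_j(z/a)=a^j\Phi_j(z)$. Set $\Phi_j(\infty)=0$ for all $j\ge0$. Then $\gamma_1(p)=E_p^1[\Phi_0(Z)]$.

LEMMA 5. *Fix $1\le k\le r-2$, the numbers $\pi_{k+1}<\dots<\pi_r$, and $c>0$. There is a sequence of values of $\pi_k$ tending to 0, with corresponding positive constants $C$ independent of $p$, along which*

$$C\,E_p^k[\Phi_{k-1}(Z)]\to p_k\,E_p^{k+1}[\Phi_k(cZ)]$$

*for every interior $p$ with $\sum_{i>k}\pi_ip_i>\pi_{k+1}$.*

*Proof.* Write $\pi=\pi_{k+1}$, and take $\pi_k=\eta=a^L$ with $L$ a large integer. A reward sequence on which $A_k$ is learned consists of a word $\omega$, empty or ending in a letter other than $k$, followed by $k,k,\dots$. Let $n$ be the length of $\omega$. At the end of $\omega$, let $\xi$ be the probability of $A_k$ and let $y=\sum_{i>k}\pi_ip_i$. Then $\theta\pi\le y\le1$, and on this sequence $Z=a^{-n}(y-\eta(1-\xi))$.

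Put $\xi_i=1-a^i(1-\xi)$. The conditional probability of the final run is

$$\prod_{i\ge0}\big(1+ya^{i-L}/\xi_i\big)^{-1}=w\,D_L\,y^{-L}Q_L(\xi,y).$$

Here $w=\eta\xi/(y+\eta\xi)$ is the factor with $i=0$, $D_L=a^{L(L-1)/2}$, and

$$Q_L(\xi,y)=\prod_{i=1}^L\xi_i\ \prod_{i=0}^{L-1}\Big(1+\frac{\xi_{L-i}a^i}y\Big)^{-1}\prod_{i\ge1}\Big(1+\frac{ya^i}{\xi_{L+i}}\Big)^{-1}.$$

Since $1-a^i\le\xi_i\le1$, the functions

$$G_L(\xi,y)=Q_L(\xi,y)\,\Phi_{k-1}(y-\eta(1-\xi))$$

converge uniformly on $[0,1]\times[\theta\pi,1]$ to a positive continuous function $G$. Summing over words gives

$$\frac{E_p^k[\Phi_{k-1}(Z)]}{D_L\,\eta\,\pi^{-L}}=\sum_\omega P(\omega)\,\frac w\eta\Big(\frac\pi y\Big)^La^{(k-1)n}G_L(\xi,y). \tag{12}$$

*Words containing $k$.* We show that their total contribution to (12) is exponentially small in $L$. Initially $y>\pi$. Hence, after any $n$ rewards,

$$y\ge\pi\Big(1-\sum_{t\le n,\ I_t=k}\theta a^{n-t}\Big). \tag{13}$$

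In particular, $y\ge\pi a^i$ so long as $A_k$ has been rewarded at most $i$ times. Every reward of another response multiplies the probability of $A_k$ by $a$. So each of the first $i+1$ rewards of $A_k$, given the preceding ones, has probability at most $\eta/(\theta\pi a^i)$ of ever occurring. Thus, for fixed $i$,

$$P(A_k\text{ is rewarded at least }i+1\text{ times})=O(\eta^{i+1}). \tag{14}$$

Consider the words containing $k$ exactly $i\ge1$ times. The sum of $P(\omega)w$ over them is bounded by (14). They do not end in $k$, so (13) gives $y\ge\pi(\theta+a^{i+1})$. Their contribution is therefore

$$O\big([a^i/(\theta+a^{i+1})]^L\big).$$

This is exponentially small, because $\theta+a^{i+1}-a^i=\theta(1-a^i)>0$.

Fix $i_0$ with $a^{i_0}<\theta$. We use the preceding estimate for $i<i_0$ and treat the remaining words together. For them, $\sum P(\omega)w$ is the expected number of runs of $k$'s that begin after the $i_0$th reward of $A_k$. After a reward of another response, $y\ge\theta\pi$ until $A_k$ is next rewarded. So a further run begins with probability at most $\eta/(\theta^2\pi)$. By (14) and a geometric series, the expected number is $O(\eta^{i_0+1})$. These words therefore contribute $O((a^{i_0}/\theta)^L)$.

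*Words not containing $k$.* For such a word, $\xi=a^np_k$ and $y=m_n=\pi+a^nZ_n$, where $m_n$ and $Z_n$ now refer to model $k+1$. The probabilities of the word in the two models differ by the factor

$$\prod_{t<n}(1+\eta a^tp_k/m_t)^{-1}=1+O(\eta),$$

uniformly in the word. So these words contribute

$$(1+O(\eta))\,p_k\,E_p^{k+1}\sum_{n\ge0}a^{kn}\Big(1+\frac{a^nZ_n}\pi\Big)^{-L}\frac{G_L(a^np_k,m_n)}{m_n}. \tag{15}$$

Take $L=\lceil c\pi a^{-\nu}\rceil$, where $\nu\to\infty$ through the integers. Divide (15) by $a^{k\nu}$ and write $n=\nu+l$. For each fixed $l$, the summand converges to

$$a^{kl}\exp(-cZa^l)\,G(0,\pi)/\pi,$$

which is read as 0 when $Z=\infty$. For $L\ge k+1$ and $v\ge0$ we have $(1+v)^L\ge1+(Lv/(k+1))^{k+1}$. Since $Z_n\ge Z_0>0$, the summand is bounded by a constant multiple of $a^{kl}/(1+a^{(k+1)l})$, and this is summable over all integers $l$. By dominated convergence, (15) is asymptotic to

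$$a^{k\nu}\,\frac{G(0,\pi)}\pi\,p_k\,E_p^{k+1}[\Phi_k(cZ)].$$

Finally, $a^{k\nu}$ is of order $L^{-k}$, so the words containing $k$ are negligible in comparison. Q.E.D.

THEOREM 4. *Suppose that the learning rates all equal $\theta$. For $r\ge4$, let $q$ be the state with $q_1=0$, $q_{r-1}=1/4$, $q_r=1/2$, and the remaining probability divided equally among the other responses.*

a. *Let $0<\theta<1$, $M>1$, and an integer $d\ge2$ be given, and put $x_i=1-a^{i/2}$ for $1\le i\le d$. For every sufficiently large $r$ there are reward probabilities $\pi_1<\dots<\pi_r$ such that*

$$\gamma_1(q[x_i])>M\,\gamma_1(q[x_{i'}])\quad\text{whenever }i\text{ is even and }i'\text{ is odd}.$$

b. *If $r=4$ and $\theta$ is sufficiently near 1, there are reward probabilities $\pi_1<\dots<\pi_4$ such that $\gamma_1(q[1/2])>\gamma_1(q[3/4])$.*

*Proof.* Put $\pi_r=1$, $\pi_{r-1}=\beta$, $j=r-2$, and $\lambda=1-x$. In model $r-1$, started at $q[x]$,

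$$Z_0=z(\lambda)=\lambda(1/2+\beta/4)-\beta.$$

Consider finitely many values of $\lambda\in(0,1)$, all with $z(\lambda)>0$. Choose $\pi_{r-2},\pi_{r-3},\dots,\pi_1$ in that order by Lemma 5, using an arbitrary constant $c$ at the first step and the constant 1 afterwards. This makes the ratios of the numbers $\gamma_1(q[x])$ as close as we like to the corresponding ratios of

$$\Gamma(\lambda)=(1-\lambda)\lambda^{j-1}E_{q[x]}^{r-1}[\Phi_j(cZ)]. \tag{16}$$

Indeed, the successive applications of the lemma produce the factor $p_1\cdots p_{r-2}$, which at $p=q[x]$ is a constant multiple of $(1-\lambda)\lambda^{j-1}$. It therefore suffices to prove the stated inequalities for $\Gamma$.

For (a), take $c=2j$. We have $Z\ge z(\lambda)$, with equality if $A_r$ is never rewarded. In model $r-1$ that event has a positive probability that does not depend on $r$. Also

$$\Phi_j(2jz)=\sum_n\big[a^n\exp(-2za^n)\big]^j.$$

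Consequently

$$\lim_{r\to\infty}\Gamma(\lambda)^{1/j}=\max_n\ \lambda a^n\exp(-2z(\lambda)a^n). \tag{17}$$

As $\beta\to0$, the right side tends to $\max_n\lambda a^n\exp(-\lambda a^n)$. The function $ve^{-v}$ has its unique maximum at $v=1$. So, at $\lambda=a^{i/2}$, this limit equals $1/e$ for even $i$ and is strictly smaller for odd $i$. Fix $\beta$ so small that $z(a^{i/2})>0$ for $i\le d$ and that these strict inequalities hold in (17). The ratios of the even values of $\Gamma$ to the odd ones then tend to infinity with $r$.

For (b), take $\beta=1/10$ and $c=\sqrt a$. Then $z(1/2)$ and $z(1/4)$ are positive. As $a\to0$, $\Phi_2(cz)\to1$ uniformly on compact subsets of $z>0$, since only the term $n=0$ survives. If $A_4$ is ever rewarded, (11) gives $Z\ge\theta(1-\beta)/a$, so that

$$\Phi_2(cZ)\le a^2\,\Phi_2(c\theta(1-\beta))\to0.$$

The probability that $A_4$ is never rewarded tends to $\beta/(\beta+2)$, the probability that the first reward goes to $A_3$. Hence

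$$\Gamma(\lambda)\to\frac\beta{\beta+2}\,\lambda(1-\lambda),$$

which is larger at $\lambda=1/2$ than at $\lambda=1/4$. Q.E.D.

Thus even the first of the sign conditions in Norman's Theorem 6 depends on there being only two responses. With unequal learning rates, a third response can reverse it almost completely. With equal rates, no choice of $\theta$, however small, restores it for all $r$.

The examples use widely separated parameters, and Theorem 4 concerns ratios of probabilities that may be very small. We make no claim about the size of these effects at the parameter values usually fitted to data. Two questions about equal learning rates remain open. Theorems 3 and 4 do not decide whether monotonicity holds for the third best response. Nor do they decide whether a whole forced reward, as opposed to a shorter move along (2), can lower the probability of learning the rewarded response.
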